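\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\opt}{\mathsf{opt}}

\title{A Short Proof of Hardness for Learning a ReLU\\ under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

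\begin{document}
\maketitle

\begin{abstract}
We revisit the task of fitting a ReLU, under square loss, to Gaussian examples with arbitrary labels. Goel, Karmalkar and Klivans \cite{GKK19} showed that coming within $\epsilon$ of the optimal loss is at least as hard as learning sparse parities with noise. We give a short proof that needs only elementary calculus. By storing each bit of a parity example in the \emph{variance} of a Gaussian coordinate, we obtain a learning problem in which:
\begin{itemize}
\item The correlation of every ReLU with the parity is a finite difference of the square root function.
\item The $k$ variables of the parity are the $k$ coordinates of largest magnitude in any nearly optimal weight vector.
\end{itemize}
The original proof sums a multivariate Hermite series, runs the learner once per coordinate, and tests the outputs on a validation set. The new one uses no series, runs the learner once, and tests nothing.
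\end{abstract}

\section{Introduction}

For $\vw\in\R^d$, the (unbiased) Rectified Linear Unit with weights $\vw$ is the function $\relu_\vw(\vx)=\max(0,\vw\cdot\vx)$. One such unit with standard Gaussian inputs is a basic test case for the theory of neural networks. If the labels are produced exactly by a ReLU, gradient descent finds it efficiently \cite{Sol17}.

In the \emph{agnostic} version of the problem the inputs are still Gaussian, but nothing is known about the labels except that they lie in $[0,1]$. Writing $\opt$ for the least square loss of a ReLU with $\|\vw\|\le1$, the learner must return such a ReLU with loss at most $\opt+\epsilon$. The main theorem of Goel, Karmalkar and Klivans \cite{GKK19} reduces learning sparse parities with noise to this problem. The purpose of this paper is to prove that theorem simply.

\subsection{Our Results}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
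A parity of $k$ out of $d$ variables, with noise rate $\eta$, can be recovered by one call to an agnostic ReLU learner for $N(0,I_d)$ with accuracy $\epsilon=(1-2\eta)2^{-O(k)}$. Hence, if sparse parities with noise need time $d^{\Omega(k)}$, the learner needs time $d^{\Omega(\log(1/\epsilon))}$.
\end{theorem}

This gives Theorem~3 of \cite{GKK19} in full, in the same learning model, and drops the additive term from its running time. The proof consists of Fact~\ref{fact:lift} and Section~\ref{sec:hard}, and it relies on no cited result.

For completeness, Sections~\ref{sec:sq} and~\ref{sec:approx} derive the statistical-query (SQ) lower bound and the approximation guarantee that accompany the theorem in \cite{GKK19}. Those two sections use known arguments, and the main proof does not depend on them.

\subsection{Our Techniques}

\paragraph{The Lift.} The reduction must turn a uniform $\vx\in\{\pm1\}^d$ into a Gaussian vector $\vz$. Following Klivans and Kothari \cite{KK14}, the original proof makes $x_j$ the sign of $z_j$. Given the bits, $\vw\cdot\vz$ is then a signed sum of half-normal variables, and the mean of its positive part is awkward to compute. Most of the work in \cite{GKK19} goes into bounding the resulting correlation with the parity. This is done through Hermite expansions, for one vector $\vw$ and for $k\equiv2\pmod 4$.

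We arrange instead that $z_j\sim N(0,1)$ overall, while $z_j\sim N(0,1/2)$ given $x_j=1$. If any set of bits is fixed to $1$, then $\vw\cdot\vz$ is still a centered Gaussian, so the mean of the ReLU is a constant times the square root of its variance. Correlating with a parity takes an alternating sum of these square roots. That sum is the integral of a $k$th derivative, and each derivative of the square root has constant sign. There is thus no cancellation to control, for any $\vw$ or any $k$.

\paragraph{Recovering the Parity.} The original reduction deletes each coordinate in turn, reruns the learner, and estimates the loss of the output. Having a formula for all $\vw$ lets us skip these steps. The formula contains the factor $\prod_{j\in S}w_j^2$, where $S$ is the support of the parity. If a weight outside $S$ is as large as one inside, merging the first into the second at least doubles the correlation at the same norm. A nearly optimal vector leaves no room for such a gain.

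\subsection{Related Work}

The closest work is \cite{GKK19}, which contains the only earlier proof of this reduction that we know. From it we keep the plan of lifting a parity and bounding its correlation with a ReLU, the expansion of the square loss, and the comparison vector $\vw^*$ of Claim~\ref{claim:large}. The plan goes back to the result of Klivans and Kothari \cite{KK14} for halfspaces. Over the Boolean cube, sparse parities were used against ReLU learning by Goel, Kanade, Klivans and Thaler \cite{GKKT17}. Randomized maps from bits to Gaussians are common in average-case reductions (see, e.g., \cite{BBH18}), and our sampler rests on the classical fact that the minimum of two independent exponential variables is exponential. To our knowledge, the use of variances in this reduction, the correlation formula and the merging argument are new.

Later papers obtain larger lower bounds of other kinds. Bounds of the form $d^{\mathrm{poly}(1/\epsilon)}$ hold for SQ algorithms \cite{DKZ20,GGK20,DKPZ21}. Diakonikolas, Kane and Ren \cite{DKR23} prove a comparable bound for all algorithms, for ReLUs with a bias and $\epsilon\le1/\log^{2+c}d$. They assume subexponential hardness of Learning with Errors and build on reductions to a continuous form of that problem. Huang and Juba \cite{HJ26} treat unbiased halfspaces under the same assumption. None of these results is a reduction from sparse parities.

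On the algorithmic side, Diakonikolas, Goel, Karmalkar, Klivans and Soltanolkotabi \cite{DGKKS20} improved the polynomial-time guarantee $O(\opt^{2/3})+\epsilon$ of \cite{GKK19} to $O(\opt)+\epsilon$.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\one_A$ for the indicator vector of a set $A$, and $\chi_S(\vx)=\prod_{j\in S}x_j$. For a distribution $\D$ on $\R^d\times[0,1]$, let
\[
\err_\D(\vw)=\E_{(\vz,y)\sim\D}\big[(\relu_\vw(\vz)-y)^2\big],
\qquad
\opt_\D=\min_{\|\vw\|\le1}\err_\D(\vw).
\]
Throughout, $r=1/\sqrt{2\pi}$. For $g\sim N(0,v)$ we have the standard identities
\begin{equation}\label{eq:moments}
\E[\max(0,g)]=r\sqrt v,\qquad \E[\max(0,g)^2]=v/2 .
\end{equation}

\paragraph{Agnostic Learning.} We use the model of \cite{GKK19}, in which the hypothesis must itself be a ReLU. As in the reduction there, real arithmetic and Gaussian draws have unit cost.

\begin{definition}
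A vector $\vw$ is \emph{$\epsilon$-optimal} for $\D$ if $\|\vw\|\le1$ and $\err_\D(\vw)\le\opt_\D+\epsilon$. An \emph{agnostic ReLU learner} receives $\epsilon$ and samples from any $\D$ with marginal $N(0,I_d)$, and returns an $\epsilon$-optimal vector with probability at least a constant $p>0$.
\end{definition}

\paragraph{Learning Sparse Parities with Noise.} Let $1\le k\le d$ and $0\le\eta<1/2$.

\begin{definition}[$k$-SLPN]
A set $S\subseteq[d]$ of size $k$ is hidden. In each example $(\vx,y)$, the point $\vx$ is uniform in $\{\pm1\}^d$, and $y$ is $\chi_S(\vx)$ negated independently with probability $\eta$. The task is to find $S$ from independent examples.
\end{definition}

\begin{assumption}\label{ass:slpn}
For constant $\eta\in(0,1/2)$, solving $k$-SLPN with constant success probability takes time $d^{\Omega(k)}$.
\end{assumption}

As usual, this is meant for $k$ small relative to $d$, and lower bounds derived from it inherit that range.

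\paragraph{Variance Lift of a Boolean Vector.} The following map replaces the lift of \cite{KK14}.

\begin{definition}[Variance lift]
Given $\vx\in\{\pm1\}^d$, draw two fresh independent points from $N(0,I_2)$ for each $j\in[d]$. Select the one of smaller norm if $x_j=1$, and the one of larger norm if $x_j=-1$. Let $z_j$ be the first coordinate of the selected point. We call $\vz\in\R^d$ the \emph{variance lift} of $\vx$.
\end{definition}

\begin{fact}\label{fact:lift}
Let $\vz$ be the variance lift of a uniform $\vx$, and let $A\subseteq[d]$. Given the event $E_A=\{x_j=1\text{ for all }j\in A\}$, the $z_j$ are independent centered Gaussians, with variance $1/2$ for $j\in A$ and $1$ for $j\notin A$. In particular, taking $A=\emptyset$, we have $\vz\sim N(0,I_d)$.
\end{fact}

\begin{proof}
The pairs $(x_j,z_j)$ are independent, and remain so given $E_A$. For $j\notin A$, a fair coin chooses between the two points, so the selected point has law $N(0,I_2)$. For $j\in A$, the point of smaller norm is selected. A draw from $N(0,I_2)$ has norm above $\rho$ with probability $\int_\rho^\infty se^{-s^2/2}\,ds=e^{-\rho^2/2}$. The density of the selected point at $\vu\in\R^2$ is therefore
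\[
2\cdot\frac{e^{-\|\vu\|^2/2}}{2\pi}\cdot e^{-\|\vu\|^2/2}=\frac{e^{-\|\vu\|^2}}{\pi},
\]
which is the density of $N(0,I_2/2)$.
\end{proof}

\section{Hardness of Learning ReLU}\label{sec:hard}

Fix $S\subseteq[d]$ of size $k\ge1$, and let $\vz$ be the variance lift of a uniform $\vx$. We first compute
\[
C(\vw):=-\E\big[\chi_S(\vx)\,\relu_\vw(\vz)\big],
\]
and then use the result to read $S$ off the output of a learner.

\begin{lemma}[Correlation Formula]\label{lem:formula}
Let $\vw\neq0$. Put $V(\vt)=\|\vw\|^2-\sum_{j\in S}t_jw_j^2$ and $c_k=\frac12\prod_{i=1}^{k-1}(i-\frac12)$. Then
\begin{equation}\label{eq:formula}
C(\vw)=r\,c_k\Big(\prod_{j\in S}w_j^2\Big)\int_{[0,1/2]^S}\frac{d\vt}{V(\vt)^{k-1/2}} .
\end{equation}
\end{lemma}

\begin{proof}
Multiplying out the identities $x_j=2\cdot\one[x_j=1]-1$ gives
\[
\chi_S(\vx)=\sum_{A\subseteq S}(-1)^{k-|A|}\,2^{|A|}\,\one[E_A].
\]
The event $E_A$ has probability $2^{-|A|}$. Given $E_A$, Fact~\ref{fact:lift} says that $\vw\cdot\vz$ is a centered Gaussian of variance $V(\one_A/2)$. So by \eqref{eq:moments},
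\[
-C(\vw)=r\sum_{A\subseteq S}(-1)^{k-|A|}\sqrt{V(\one_A/2)}
=r\int_{[0,1/2]^S}\Big(\prod_{j\in S}\frac{\partial}{\partial t_j}\Big)\sqrt{V(\vt)}\;d\vt .
\]
The last step is the fundamental theorem of calculus, once in each variable; it applies because $V\ge\|\vw\|^2/2>0$ on the cube. Since $V$ is affine, the integrand equals
\[
\prod_{j\in S}(-w_j^2)\cdot\prod_{i=0}^{k-1}\big(\tfrac12-i\big)\cdot V^{1/2-k}
=-c_k\Big(\prod_{j\in S}w_j^2\Big)V^{1/2-k}. \qedhere
\]
\end{proof}

We can now state the reduction and prove that it is correct. Let
\[
\gamma_k=\frac1{2\pi k(4e)^k}=2^{-\Theta(k)}.
\]

\begin{algorithm}[H]
\caption{Recovering a Sparse Parity with One Call to a ReLU Learner}\label{alg:main}
\textbf{Input} Examples for $k$-SLPN, an agnostic ReLU learner $\A$, an accuracy $\epsilon$\\
\textbf{Output} A set of $k$ variables
\begin{algorithmic}[1]
\State Replace each example $(\vx,y)$ by $(\vz,\frac{1-y}{2})$, where $\vz$ is the variance lift of $\vx$.
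\State Run $\A$ with accuracy $\epsilon$ on the new examples, obtaining $\vw$.
\State Return the $k$ indices $j$ with the largest $|w_j|$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\A$ be an agnostic ReLU learner that uses time and samples $T(d,1/\epsilon)$ and succeeds with probability at least $p$. For any $0<\epsilon\le(1-2\eta)\gamma_k/3$, Algorithm~\ref{alg:main} solves $k$-SLPN with noise rate $\eta$, with probability at least $p$, in time $O(d)\,T(d,1/\epsilon)$. Thus $k$-SLPN can be solved in time
\[
O(d)\;T\Big(d,\frac{2^{O(k)}}{1-2\eta}\Big).
\]
Under Assumption~\ref{ass:slpn}, it follows that $T(d,1/\epsilon)\ge d^{\Omega(\log(1/\epsilon))}$.
\end{theorem}

\begin{proof}
We draw two consequences from Lemma~\ref{lem:formula}.

\begin{claim}\label{claim:large}
The vector $\vw^*=r\one_S/\sqrt k$, which has norm $r<1$, satisfies $C(\vw^*)\ge\gamma_k$.
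\end{claim}

Indeed, $V\le r^2$ on the cube, and $c_k\ge(k-1)!/2^k$ because $i-\frac12\ge\frac i2$ for $i\ge1$. By \eqref{eq:formula} and $k!\ge(k/e)^k$,
\[
C(\vw^*)\ge r\cdot\frac{(k-1)!}{2^k}\cdot\frac{r^{2k}}{k^k}\cdot\frac{2^{-k}}{r^{2k-1}}
=\frac{r^2\,k!}{k\,(4k)^k}\ge\gamma_k .
\]

\begin{claim}\label{claim:merge}
If $|w_i|\ge|w_j|$ for some $i\notin S$ and $j\in S$, then some $\vw'$ with $\|\vw'\|=\|\vw\|$ satisfies $C(\vw')\ge2C(\vw)$.
\end{claim}

This is trivial for $\vw=0$. Otherwise, replace $(w_i,w_j)$ by $\big(0,(w_i^2+w_j^2)^{1/2}\big)$. The norm is unchanged, the product in \eqref{eq:formula} at least doubles, and $V$ does not increase at any point of the cube. The claim follows.

\medskip
Now let $\D$ be the law of the new examples, and put $\beta=1-2\eta$. The marginal of $\D$ is $N(0,I_d)$ by Fact~\ref{fact:lift}, and its label is uniform on $\{0,1\}$. The noise is independent of $(\vx,\vz)$, so $\E[y\,\relu_\vw(\vz)]=-\beta C(\vw)$. Expanding the square and using \eqref{eq:moments}, we get for every $\vw$
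\begin{align}
\err_\D(\vw)&=\E\big[\relu_\vw(\vz)^2\big]-\E\big[(1-y)\relu_\vw(\vz)\big]+\tfrac12\notag\\
&=\tfrac12(1-r^2)+\tfrac12\big(\|\vw\|-r\big)^2-\beta C(\vw).\label{eq:loss}
\end{align}

Let $\vw$ be $\epsilon$-optimal. Comparing it with $\vw^*$ in \eqref{eq:loss} and using Claim~\ref{claim:large} gives
\[
\beta C(\vw)\ge\beta\gamma_k-\epsilon\ge2\epsilon .
\]
If $|w_i|\ge|w_j|$ for some $i\notin S$ and $j\in S$, then the vector $\vw'$ of Claim~\ref{claim:merge} lies in the unit ball and satisfies
\[
\err_\D(\vw)-\err_\D(\vw')=\beta\big(C(\vw')-C(\vw)\big)\ge\beta C(\vw)\ge2\epsilon ,
\]
contradicting $\epsilon$-optimality. So every weight in $S$ is strictly larger in magnitude than every weight outside $S$, and Algorithm~\ref{alg:main} returns $S$ whenever $\A$ succeeds.

Lifting an example takes time $O(d)$, as does selecting the $k$ largest weights. This gives the running time. For the last statement, fix a constant $\eta$ and, given a small $\epsilon$, take the largest $k$ with $\epsilon\le\beta\gamma_k/3$. Then $k=\Theta(\log(1/\epsilon))$, and Assumption~\ref{ass:slpn} gives $O(d)\,T(d,1/\epsilon)\ge d^{\Omega(k)}$. The factor $O(d)$ is absorbed once $k$ exceeds a constant.
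\end{proof}

\section{Lower Bounds for SQ Algorithms}\label{sec:sq}

The same distributions give an unconditional lower bound, by the standard orthogonality argument (see Sz\"or\'enyi \cite{Szo09}).

\paragraph{SQ Model.} The learner sees no samples. It submits queries $q(\vz,y)=h(\vz)+y\,g(\vz)$, with $h$ integrable and $\E[g^2]\le1$, and receives $\E_\D[q]$ up to an adversarial error of at most $\tau$. This includes both kinds of query allowed in \cite{GKK19}. On our labels, which lie in $\{0,1\}$, it also includes every query with values in $[0,1]$.

\begin{theorem}
Let $1\le k\le d$ and $0<\epsilon\le\gamma_k/3$. An agnostic ReLU learner that makes at most $Q$ queries of tolerance $\tau$ and succeeds with probability at least $p$ has $Q\ge4\tau^2\big(p\binom dk-1\big)$.
\end{theorem}

\begin{proof}
Let $\D_S$ be the distribution of Section~\ref{sec:hard} with $\eta=0$. Then
\[
\E_{\D_S}[q]=\E[h+g/2]-\tfrac12\E[\chi_S(\vx)g(\vz)].
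\]
The parities are orthonormal, so $\sum_S\E[\chi_S(\vx)g(\vz)]^2\le1$ by Bessel's inequality. The answer $\E[h+g/2]$ is therefore legal for all but at most $1/(4\tau^2)$ sets $S$. Let the oracle give this answer whenever it is legal.

Fix the learner's coins. For all but at most $Q/(4\tau^2)$ sets $S$ of size $k$, the learner sees the same answers and returns the same vector. By the proof of Theorem~\ref{thm:main}, this vector is $\epsilon$-optimal for at most one of them. Averaging over the coins gives $p\binom dk\le Q/(4\tau^2)+1$.
\end{proof}

For small $\epsilon$, with $k=\Theta(\log(1/\epsilon))\le\sqrt d$ and $\tau=1/\mathrm{poly}(d,1/\epsilon)$, this is the bound $Q\ge d^{\Omega(\log(1/\epsilon))}$ of \cite{GKK19}.

\section{Approximation Algorithm}\label{sec:approx}

The positive result of \cite{GKK19} also has a short proof. It is the Chow-parameter argument of \cite{DGKKS20}, specialized to the Gaussian, and we claim no novelty for it.

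\begin{theorem}
Let $\D$ have marginal $N(0,I_d)$ and labels in $[0,1]$, and let $\opt_1=\min_{\|\vw\|=1}\err_\D(\vw)$. Given $m\ge96d/\epsilon$ samples $(\vz^i,y^i)$, let $\widehat\vw$ be a unit vector nearest to $\widehat\vv=\frac2m\sum_iy^i\vz^i$. With probability at least $2/3$, we have $\err_\D(\widehat\vw)\le50\,\opt_1+\epsilon$.
\end{theorem}

\begin{proof}
Let $\vw$ attain $\opt_1$, and put $\vv=2\E[y\vz]$. By symmetry,
\[
2\E[\relu_\vw(\vz)\vz]=\E\big[(\vw\cdot\vz+|\vw\cdot\vz|)\,\vz\big]=\vw .
\]
For each unit vector $\vu$, Cauchy--Schwarz gives
\[
\vu\cdot(\vv-\vw)=2\E\big[(y-\relu_\vw(\vz))(\vu\cdot\vz)\big]\le2\sqrt{\opt_1}.
\]
Hence $\|\widehat\vw-\vw\|\le2\|\widehat\vv-\vw\|\le4\sqrt{\opt_1}+2\|\widehat\vv-\vv\|$. Since $\max(0,\cdot)$ is $1$-Lipschitz,
\[
\err_\D(\widehat\vw)\le\big(\sqrt{\opt_1}+\|\widehat\vw-\vw\|\big)^2\le50\,\opt_1+8\|\widehat\vv-\vv\|^2 .
\]
The last term has mean at most $32d/m\le\epsilon/3$, and Markov's inequality finishes the proof.
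\end{proof}

Since $\opt_1\le3/2$, this implies the guarantee $O(\opt_1^{2/3})+\epsilon$ of \cite{GKK19}.

\section{Conclusions and Open Problems}

Once bits are stored in variances, the reduction from sparse parities to ReLU learning comes down to differentiating a square root. Like the sign lift, the variance lift loses a constant factor of correlation for each variable of the parity, which is why the exponent is $\log(1/\epsilon)$. Is there a reduction that loses only a polynomial in $k$ overall? That would base a bound of $d^{\mathrm{poly}(1/\epsilon)}$ on Assumption~\ref{ass:slpn} alone.

\end{document}
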